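\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ptr}{P_{\text{train}}}
\newcommand{\pte}{P_{\text{test}}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE \bf A Short Proof That Data Deletion Can Help}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learner whose training and test distributions differ can gain from discarding data at random. For regularized empirical risk minimization, Budhraja, Gangrade, Olshevsky and Saligrama gave an explicit condition under which removing one uniformly chosen sample lowers the expected test loss. Their proof differentiates an implicitly defined path of minimizers twice. We prove their theorem, with the same constant and fewer assumptions, by integrating the gradient of one explicit scalar function along a line segment. The function is a Lagrangian of the kind used in adjoint error estimation. The proof needs no implicit function theorem and no third derivatives. Unlike the usual analyses of influence functions, it also needs no approximation of the retrained parameter.
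\end{abstract}

\section{INTRODUCTION}

Learning systems are often trained on one distribution and deployed on another. In adaptive reinforcement learning, for instance, a context estimator is fitted to trajectories of earlier policies and then used with a later one. In \cite{budhraja}, Budhraja, Gangrade, Olshevsky and Saligrama report that such an estimator can improve when part of its training buffer is discarded at random.

Their main theorem explains the effect for strongly convex regularized risk minimization. It compares the gain from one deletion, as predicted to first order, with an explicit error term. To bound the error, they lower the weight of a sample continuously from one to zero and follow the minimizer. Three lemmas compute the velocity of this path, average the resulting slope of the test loss, and bound the acceleration. Taylor's theorem then finishes the proof.

We show that the minimizer need not be followed. At the retrained parameter the gradient of the new objective is zero, so any linear function of that gradient can be subtracted from the test loss without changing its value there. With the right choice, the difference is nearly flat around the original parameter. It then suffices to know that the parameter moves only a little. This note contributes the following:
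\begin{enumerate}
    \item A self-contained proof of \cite[Theorem 1]{budhraja}, with the same constant, in three short paragraphs and without lemmas.
    \item A statement under fewer assumptions, together with an example that satisfies all of them.
    \item An extension, by the same proof, to deleting $k$ random samples.
\end{enumerate}

\section{RELATED WORKS}
\label{sec:related}

The proof in \cite{budhraja} is the only one we know of for this particular theorem. However, its first-order term is an averaged influence function \cite{kohliang}, and the accuracy of influence functions is well studied. In \cite{giordano,wilson,suriyakumar}, the authors bound the distance from the retrained parameter to a linear approximation of it. In \cite{koh}, the error in a test quantity is split in two by inserting a Newton step. In \cite{rubinstein}, that step is analyzed under local assumptions. The closest statement to the estimate needed here is \cite[Theorem 4.2]{weiner}, which bounds the leave-one-out error for a smooth target function, with different hypotheses and constants.

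These works suggest a route to the theorem that is already shorter than the one in \cite{budhraja}, and it is the natural benchmark for a new proof. One bounds the displacement of the minimizer, expands the gradients of the objective and of the deleted loss, and passes the remainders through the inverse Hessian. This gives a second, finer estimate of the displacement, which is substituted into an expansion of the test loss. We call this the parameter route. The proof here shares its first step, the stability bound familiar from \cite{bousquet} and \cite[Lemma 1]{suriyakumar}, and replaces all later steps by one scalar inequality.

The device that allows this comes from numerical analysis. In \cite{becker,pierce}, an output computed from an approximate solution of an equation is corrected by the residual, weighted by the solution of an adjoint problem. We apply this correction with the full-data minimizer as the approximate solution of the retrained problem. The same cancellation underlies Neyman-orthogonal scores in statistics \cite{chernozhukov}, and our adjoint vector is the one precomputed in \cite{kohliang} to evaluate influences quickly. We claim no novelty for the device, only for the proof it gives of this theorem. No result from these works is assumed below.

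\section{PROBLEM STATEMENT}

We keep the notation of \cite{budhraja}. Fix a sample $S=\{z_i\}_{i=1}^N$ from a training distribution $\ptr$, a loss $\ell(w;z)$ with parameter $w\in\R^d$, a regularizer $R$, and $\lambda>0$. Write $\ell_i:=\ell(\cdot\,;z_i)$. The objectives before and after deleting sample $i$ are
\begin{equation*}
    F_S:=\sum_{j=1}^N \ell_j+\lambda R,
    \qquad F_{S,-i}:=F_S-\ell_i,
\end{equation*}
and $\hat w$ and $\hat w_{-i}$ denote their minimizers. The test loss is $L(w):=\E_{z\sim\pte}[\ell(w;z)]$, taken to be finite, where $\pte$ may differ from $\ptr$. Let $\E_i$ denote the average over $i\in\{1,\dots,N\}$. The problem is to give a condition, in terms of derivatives at $\hat w$ and smoothness constants, under which $\E_i[L(\hat w_{-i})]<L(\hat w)$.

\section{MAIN METHOD}
\label{sec:method}

We treat the equation $\nabla F_{S,-i}(w)=0$ as a constraint and attach it to the test loss with a multiplier $v\in\R^d$:
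\begin{equation}\label{eq:Phi}
    \Phi(w):=L(w)-v^\top\nabla F_{S,-i}(w).
\end{equation}
For every $v$, the value $\Phi(\hat w_{-i})$ is the test loss after deletion. We are therefore free to choose $v$ so that $\nabla\Phi(\hat w)$ is small. We take
\begin{equation}\label{eq:v}
    v:=H_0^{-1}\nabla L(\hat w),\qquad H_0:=\nabla^2F_S(\hat w).
\end{equation}
Everything in $\nabla\Phi(\hat w)$ then cancels except the term from the deleted sample. The same choice makes $\Phi(\hat w)$ the first-order prediction of the test loss after deletion. Thus the whole prediction error is the increment of $\Phi$ between two nearby points.

\begin{table}[t]
    \centering
    \footnotesize
    \setlength{\tabcolsep}{3pt}
    \begin{tabular}{lccc}
        \toprule
         & Path \cite{budhraja} & Parameter route & This note\\
        \midrule
        Implicit differentiation & twice & no & no\\
        Highest derivative of $F_S$ & third & second & second\\
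        Finer estimate of minimizer & yes & yes & no\\
        Functions expanded & $L$ on the path & $\nabla F_S,\nabla\ell_i,L$ & $\Phi$\\
        \bottomrule
    \end{tabular}
    \caption{What each argument uses beyond a stability bound.}
    \label{tab:compare}
\end{table}

Table \ref{tab:compare} compares this method with the two earlier ones. All three draw on the same smoothness constants. The other two must determine, up to a small error, where the minimizer goes. This one uses only a bound on how far it goes.

\section{BENEFICIAL DELETION}

In this section we state the theorem, relate its assumptions to the original ones, and give an example. Vector norms are Euclidean and matrix norms are operator norms.

\begin{assumption}\label{as:loss}
    \textbf{(Loss)} Each $\ell(\cdot\,;z)$ is $C^2$, with $\norm{\nabla\ell}\le G$, $\norm{\nabla^2\ell}\le H$, and a $\beta$-Lipschitz Hessian.
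\end{assumption}

\begin{assumption}\label{as:reg}
    \textbf{(Regularizer)} The function $R$ is $C^2$, with a $\beta_R$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{as:convex}
    \textbf{(Strong convexity)} There is an $\alpha>0$ such that $\nabla^2F_S\succeq\alpha I_d$ everywhere.
\end{assumption}

By dominated convergence, $\nabla L=\E_{z\sim\pte}[\nabla\ell(\cdot\,;z)]$. Hence $\norm{\nabla L}\le G$ and $\nabla L$ is $H$-Lipschitz. The minimizers exist, because $F_S$ grows at least quadratically and $|\ell_i|$ at most linearly. Any minimizer of $F_{S,-i}$ may serve as $\hat w_{-i}$.

The following result contains \cite[Theorem 1]{budhraja}. Its complete proof is in Appendix \ref{appx:main}.

\begin{theorem}[Beneficial deletion]\label{thm:main}
Under Assumptions \ref{as:loss}--\ref{as:convex}, set
\begin{align*}
    D&:=-\frac1\lambda\,\nabla L(\hat w)^\top H_0^{-1}\sum_{i=1}^N\nabla\ell_i(\hat w),\\
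    C&:=\frac{3HG^2}{\alpha^2}+\frac{G^3}{\alpha^3}(N\beta+\lambda\beta_R).
\end{align*}
Then
\begin{equation}\label{eq:main}
    \Bigl|\E_i[L(\hat w_{-i})]-L(\hat w)+\frac{\lambda D}{N}\Bigr|\le\frac C2 .
\end{equation}
In particular, $\lambda D>CN/2$ implies $\E_i[L(\hat w_{-i})]<L(\hat w)$.
\end{theorem}

\emph{Proof Sketch.} Strong convexity bounds both $\norm{v}$ and $\norm{\hat w_{-i}-\hat w}$ by $G/\alpha$. The gradient of $\Phi$ is Lipschitz and is small at $\hat w$. Integrating it from $\hat w$ to $\hat w_{-i}$ shows that $\Phi$ changes by at most $C/2$. Averaging this over $i$ gives \eqref{eq:main}. \hfill$\blacksquare$

\begin{remark}[Comparing with the original assumptions]
    In \cite{budhraja}, strong convexity is required for every sample, and the regularizer must also satisfy $\norm{\nabla R}\le G_R$ and $\norm{\nabla^2R}\le H_R$. We use strong convexity for the given sample only, and we use neither bound. Dropping $G_R$ matters. If all the original bounds held on $\R^d$, then every $w$ would satisfy
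    \[
        \alpha\norm{w-\hat w}\le\norm{\nabla F_S(w)}\le NG+\lambda G_R,
    \]
    which is impossible. One can avoid this by dropping $G_R$, as we do, or by imposing the bounds only on an open convex set containing $\hat w$ and all $\hat w_{-i}$. The proof covers the second reading too, since it works on the segments $[\hat w,\hat w_{-i}]$.
\end{remark}

The authors of \cite{budhraja} note that their theorem removes one sample while their experiments remove a fraction of the data. The Lagrangian handles a group of samples in the same way as a single one.

\begin{corollary}\label{cor:k}
    Suppose Assumptions \ref{as:loss}--\ref{as:convex} hold and $1\le k\le N$. Let $I$ be a uniformly random $k$-element subset of $\{1,\dots,N\}$, and let $\hat w_{-I}$ minimize $F_S-\sum_{i\in I}\ell_i$. If $\lambda D>kCN/2$, then $\E_I[L(\hat w_{-I})]<L(\hat w)$.
\end{corollary}

\emph{Application to Logistic Regression.} The following extreme label shift shows that our hypotheses can all hold at once. Take $d=1$, $z\in\{-1,1\}$, $\ell(w;z)=\log(1+e^{-zw})$, $R(w)=w^2/2$ and $\lambda=N$. Let the label be $1$ under $\ptr$ and $-1$ under $\pte$. Appendix \ref{appx:logistic} shows that the assumptions hold on all of $\R$, with $C=1/N^2$ and $\lambda D>1/6$. So the condition of Theorem \ref{thm:main} is met for every $N\ge3$, and that of Corollary \ref{cor:k} for every $1\le k\le N/3$.

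\section{CONCLUSION}

The beneficial deletion theorem of \cite{budhraja} follows from a stability bound and one estimate on a Lagrangian. The two endpoint values of the Lagrangian are the true and the predicted test loss, and the bound on its increment is exactly the constant $C/2$ of the original theorem. The argument needs fewer assumptions and also covers the deletion of several samples.

\appendix

We first prove the theorem and its corollary, and then check the example.

\subsection{Proof of Theorem \ref{thm:main}}\label{appx:main}

\begin{proof}
Put $r:=G/\alpha$ and $B:=N\beta+\lambda\beta_R$, so that $C=3Hr^2+Br^3$. The vector $v=H_0^{-1}\nabla L(\hat w)$ satisfies $\norm v\le r$. Fix $i$ and let $\delta:=\hat w_{-i}-\hat w$. Since $\nabla F_S(\hat w)=0$ and $\nabla F_S(\hat w_{-i})=\nabla\ell_i(\hat w_{-i})$, strong convexity gives $\alpha\norm\delta^2\le\delta^\top\nabla\ell_i(\hat w_{-i})\le G\norm\delta$. So $\norm\delta\le r$ as well.

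Let $\Phi=L-v^\top\nabla F_{S,-i}$. Its gradient $\nabla L-(\nabla^2F_{S,-i})v$ is $(H+Br)$-Lipschitz. At $\hat w$ this gradient equals $\nabla^2\ell_i(\hat w)v$, because $\nabla L(\hat w)=H_0v$, and so has norm at most $Hr$. Therefore
\begin{align}
    |\Phi(\hat w_{-i})-\Phi(\hat w)|
    &\le \norm\delta\int_0^1\norm{\nabla\Phi(\hat w+t\delta)}\,dt \nonumber\\
    &\le r\Bigl(Hr+\tfrac12(H+Br)r\Bigr)=\frac C2. \label{eq:key}
\end{align}

The optimality conditions give $\Phi(\hat w_{-i})=L(\hat w_{-i})$ and $\Phi(\hat w)=L(\hat w)+v^\top\nabla\ell_i(\hat w)$. By the definition of $D$ and the symmetry of $H_0$, we have $\E_i[v^\top\nabla\ell_i(\hat w)]=-\lambda D/N$. Averaging \eqref{eq:key} over $i$ proves \eqref{eq:main}.
\end{proof}

\emph{Proof of Corollary \ref{cor:k}.} Repeat the proof with $\sum_{i\in I}\ell_i$ in place of $\ell_i$ and with the same $v$. Now $\norm\delta\le kr$ and $\norm{\nabla\Phi(\hat w)}\le kHr$, while $\nabla\Phi$ is still $(H+Br)$-Lipschitz. The bound in \eqref{eq:key} becomes $k^2C/2$. Each index lies in $I$ with probability $k/N$, so
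\[
    \E_I[L(\hat w_{-I})]-L(\hat w)\le-\frac{k\lambda D}{N}+\frac{k^2C}{2},
\]
which is negative when $\lambda D>kCN/2$. \hfill$\blacksquare$

\subsection{Logistic regression calculations}\label{appx:logistic}

With $s:=1/(1+e^{zw})\in(0,1)$, the derivatives in $w$ are
\[
    \ell'=-zs,\quad \ell''=s(1-s),\quad \ell'''=-zs(1-s)(1-2s).
\]
The assumptions thus hold with $G=1$, $H=\beta=1/4$, $\beta_R=0$ and $\alpha=N$, which gives $C=1/N^2$.

The equation $F_S'(\hat w)=0$ reads $\hat w=1/(1+e^{\hat w})$. It yields in turn $\hat w>0$, $\hat w<1/2$ and, as $e^{1/2}<2$, $\hat w>1/3$. Hence $p:=\hat w(1-\hat w)>2/9$. Finally, $\ell_i'(\hat w)=-\hat w$, $L'(\hat w)=1-\hat w$ and $H_0=N(1+p)$, so
\[
    \lambda D=\frac{p}{1+p}>\frac{2}{11}>\frac16 .
\]

\end{document}
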